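# RADAR: Effective Rank Sets the Power Cost of Wireless Distributed Optimization

Claude

*Autonomous unpublished manuscript*

## Abstract

Low-rank structure should make training over a noisy wireless link cheaper. Yet the convergence theorem for LASER (Makkuva et al., 2024) covers an $m\times n$ parameter only when the power per round satisfies $P\ge80mn$, whatever the rank, and only for one client. We introduce RADAR: **RA**nk-aware **D**ecoding **A**fter **R**andom sketching. It converges at every power level and with any number of clients. On problems of effective rank $\rho\le m$, the channel enters through $\rho n/P$ in place of $mn/P$, up to a logarithm in the strongly quasi-convex case. The leading statistical term does not depend on the channel at all. The choice $\rho=m$ needs no structural assumption and recovers the guarantees of LASER, and an accelerated variant improves its quasi-convex rates. In high dimension we prove matching lower bounds against all coding schemes, for non-convex problems with any number of clients and for quasi-convex problems with one client at low power.

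## 1 Introduction

In wireless distributed training, clients send stochastic gradients to a server over a shared noisy channel. The channel adds the signals for free, but each client must spread a limited power budget over a very large gradient.

Makkuva et al. (2024) proposed to spend this budget on rank-$r$ factors of the gradient and to correct the truncation by error feedback. Their method, LASER, saves considerable power in experiments. Their Theorem 1 gives SGD-type rates under two conditions: (i) the compressor retains a fraction $\delta_r$ of the energy of every matrix, and (ii) a channel influence factor $\lambda_{\rm LASER}$ is at most a small multiple of $\delta_r$. Together these conditions force $P\ge80mn$ (Sec. 2). At that power, uncompressed transmission already has the noiseless rate. So the theorem leaves open the question behind the method:

*How much power does low-rank structure provably save, and what is the least power that any scheme needs?*

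Our contributions are as follows.

- We propose RADAR, in which clients send linear sketches and only the server exploits rank (Sec. 3). The gradient noise may have full rank.
- We prove convergence for all three function classes of Makkuva et al., at every power level, without conditions (i) and (ii) (Theorem 1).
- We prove converse bounds for arbitrary encoders with memory and feedback (Theorem 2). They determine the non-convex complexity up to constants. They also show that low power can rule out acceleration for quasi-convex objectives.

**Table 1.** Order of the number of rounds needed for $\mathbb E\|\nabla f\|^2\le\varepsilon$ with one client. Here $N=L\Delta/\varepsilon$ and $S=M+\sigma^2/\varepsilon$, in the notation of Sec. 3.2.

| Scheme | Symbols per round | Power covered | Rounds |
|---|---|---|---|
| LASER | $r(m+n)$ | $P\ge80mn$ | $N(1/\delta_r+S)$, with $1/\delta_r\ge m/r$ |
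| Z-SGD (uncompressed) | $mn$ | all | $N(1+mn/P)(1+S)$ |
| RADAR | $r(m+n)$ | all | $N(1+\rho/r+\rho n/P+S)$ |
| Lower bound | any | as in Theorem 2 | $N(1+\rho n/P+S)$ |

**Notation.** Parameters lie in $\mathbb R^{m\times n}$ with $m\le n$. We write $\|\cdot\|$, $\|\cdot\|_{\rm op}$, $\|\cdot\|_*$ and $\|\cdot\|_q$ for the Frobenius, operator, nuclear and Schatten-$q$ norms. The matrix $[U]_\rho$ is a best rank-$\rho$ approximation of $U$, and $W$ is an $m\times n$ standard Gaussian matrix. Only universal constants are hidden in $O(\cdot)$.

## 2 Background

**Distributed optimization.** There are $k$ homogeneous clients and an objective $f$ with minimizer $\theta_\star$ and minimum $f_\star$. In round $t=1,\dots,T$ the server announces a point, and each client draws one independent stochastic gradient there. After round $T$ the server outputs $\theta_{\rm out}$.

**Communication model.** Client $i$ sends $x_{i,t}\in\mathbb R^s$ and the server receives
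$$y_t=\sum_{i=1}^kx_{i,t}+Z_t .$$
The noises are independent across rounds and of all other randomness, with $\mathbb EZ_t=0$ and $\mathbb E\|Z_t\|^2=s$. As in Makkuva et al., the downlink is noiseless. A message may therefore depend on the client's gradients so far, on past channel outputs and on shared randomness. We consider two power models.

- **(N), normalized.** Every message satisfies $\|x_{i,t}\|^2\le P$, and the server is told the norm used to rescale it. With $k=1$ this is the setting of the LASER theorem.
- **(A), average.** Each client satisfies $\mathbb E\sum_t\|x_{i,t}\|^2\le TP$, and the server observes nothing but the $y_t$.

Lower bounds are stated in (A), because an exactly reported norm can carry unlimited information.

**The range of the LASER theorem.** LASER uses $s=r(m+n)$. Its Assumption 4 asks that a rank-$r$ compressor obey $\mathbb E\|\mathcal C_r(U)-U\|^2\le(1-\delta_r)\|U\|^2$ for all $U$. For $U=[I_m\ 0]$ every rank-$r$ matrix has squared error at least $m-r$, so $\delta_r\le r/m$. Its Assumption 5 then gives
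$$\frac{4rn}P\le\lambda_{\rm LASER}:=\frac{4rn}P\Big(1+\frac{rm}P\Big)\le\frac{\delta_r}{20}\le\frac r{20m},$$
and hence $P\ge80mn$.

## 3 RADAR: Linear sketching with rank-aware decoding

The idea is that channel noise is large in Frobenius norm but small in operator norm. Suppose one client sends a rank-one gradient $g$ uncoded over a Gaussian channel. The server sees $g+E$ with $E=\|g\|W/\sqrt P$. Then $\|E\|^2$ is about $\|g\|^2mn/P$, while $\|E\|_{\rm op}^2$ is only of order $\|g\|^2n/P$. Keeping the top singular pair gives
$$\|[g+E]_1-g\|^2\le8\|E\|_{\rm op}^2 .$$
The server can thus obtain the factor-$m$ gain by itself. The encoders stay linear, so messages add correctly over the air, and there is no error memory whose compressibility must be assumed.

### 3.1 Algorithm

**Definition 1 (Effective influence factor).** For a rank parameter $\rho$ and a noise ratio $S\ge0$, let
$$\Lambda=\frac{\rho n}{k^2P},\qquad b(S)=1+\frac{\rho n}s+\frac Sk+\Lambda+\sqrt{\Lambda S}.$$

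**Algorithm 1: $\mathrm{Link}(\theta,\nu)$.** The input $\nu>0$ is a target gradient level. Set $S=M+\sigma^2/\nu^2$ and $B=\lceil10^4b(S)\rceil$, with $M,\sigma$ from Assumption 3 below.

1. For $B$ silent rounds, each client $i$ draws gradients at $\theta$. Let $X_i$ be their average.
2. In each of $B$ further rounds, draw a common $s\times mn$ matrix $A_t$ with i.i.d. $\mathcal N(0,1/s)$ entries. Viewing $X_i$ as a vector, client $i$ sends $\alpha_tA_tX_i$, where
$$\alpha_t^2=\frac P{\nu^2(1+S/B)}\ \text{ in (A)},\qquad\alpha_t^2=\frac P{\|A_tX_1\|^2}\ \text{ in (N)}.$$
3. The server returns $Y=\frac1B\sum_tA_t^\top y_t/(k\alpha_t)$. In (N), if $X_1=0$, nothing is sent and $Y=0$.

RADAR computes $Y_j=\mathrm{Link}(\theta_j,\nu)$ for $j=0,\dots,N-1$ and outputs a uniformly random $\theta_j$. The update depends on the function class.

**Non-convex update.** The server takes a truncated step,
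$$\theta_{j+1}=\theta_j-\tfrac1{2L}[Y_j]_\rho.\tag1$$

**Quasi-convex update.** The server runs dual averaging around a center $\theta^c$, initially $\theta_0$:
$$\theta_j=\theta^c+\nabla\Psi(U_j),\qquad U_j=-\tfrac1{4L}\textstyle\sum_{l<j}Y_l.\tag2$$
For $\mu=0$ the potential is
$$\Psi_R(U)=\mathbb E\,\varphi\Big(U+\frac R{\sqrt{\rho n}}W\Big),\qquad\varphi(U)=\max_{\|D\|_*\le\sqrt\rho R}\Big\{\langle U,D\rangle-\tfrac12\|D\|^2\Big\}.$$
For $\mu>0$ it is
$$\Psi_q(U)=\min_{U'}\Big\{\tfrac12\|U-U'\|^2+\tfrac12\rho^{1-2/q}\|U'\|_q^2\Big\},\qquad q=2\log(em/\rho).$$
In the latter case the method runs in stages, and a stage with output $\hat\theta$ is followed by one with center $\theta_0+[\hat\theta-\theta_0]_\rho$.

### 3.2 Theoretical results

Let $\|\theta_0-\theta_\star\|\le R$, $f(\theta_0)-f_\star\le\Delta$ and $\kappa=L/\mu$. The first three assumptions are those of Makkuva et al.

**Assumption 1.** For some $\mu\ge0$ and all $\theta$, $\ f(\theta)-f_\star+\frac\mu2\|\theta-\theta_\star\|^2\le\langle\nabla f(\theta),\theta-\theta_\star\rangle$.

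**Assumption 2.** The function $f$ is differentiable, and $f(\theta')\le f(\theta)+\langle\nabla f(\theta),\theta'-\theta\rangle+\frac L2\|\theta'-\theta\|^2$ for all $\theta,\theta'$.

**Assumption 3.** Stochastic gradients at $\theta$ are unbiased, with variance at most $M\|\nabla f(\theta)\|^2+\sigma^2$.

The integer $\rho\in[1,m]$ measures structure, in one sense for each function class.

**Assumption 4 (Effective rank).**

- (a) $\operatorname{rank}(\theta_\star-\theta_0)\le\rho$.
- (b) $\|\theta_\star-\theta_0\|_*\le\sqrt\rho\,R$.
- (c) $\|[\nabla f(\theta)]_\rho\|^2\ge\frac12\|\nabla f(\theta)\|^2$ for all $\theta$.

Each form holds automatically for $\rho=m$, and none restricts the gradient noise.

**Theorem 1 (RADAR convergence).** *Let $P>0$ and $s\ge1$ be arbitrary, and let Assumptions 2 and 3 hold. Consider model (A) with any $k$, or model (N) with $k=1$.*

*(i) Under Assumption 1 with $\mu>0$ and Assumption 4(a), RADAR attains $\mathbb Ef(\theta_{\rm out})-f_\star\le\varepsilon$ with*
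$$T=O\Big(\kappa\,b(M)\log\Big(2+\frac{\mu R^2}\varepsilon\Big)+\kappa\,b\Big(\frac{\sigma^2}{L\varepsilon}\Big)\Big).$$
*In this part, $b$ is computed with $\rho\log(em/\rho)$ in place of $\rho$, also inside Link.*

*(ii) Under Assumption 1 with $\mu=0$ and Assumption 4(b), for $\varepsilon\le LR^2$ it attains $\mathbb Ef(\theta_{\rm out})-f_\star\le\varepsilon$ with*
$$T=O\Big(\frac{LR^2}\varepsilon\,b\Big(M+\frac{\sigma^2}{L\varepsilon}\Big)\Big).$$

*(iii) Under Assumption 4(c), for $\varepsilon\le L\Delta$ it attains $\mathbb E\|\nabla f(\theta_{\rm out})\|^2\le\varepsilon$ with*
$$T=O\Big(\frac{L\Delta}\varepsilon\,b\Big(M+\frac{\sigma^2}\varepsilon\Big)\Big).$$

*(iv) In model (N) with $\rho=m$, an accelerated update improves (i) and (ii), respectively, to*
$$O\Big(b(M)\sqrt\kappa\log\Big(2+\frac{\mu R^2}\varepsilon\Big)+\frac{\sigma^2}{\mu\varepsilon}\Big),\qquad O\Big(b(M)\sqrt{\frac{LR^2}\varepsilon}+\frac{\sigma^2R^2}{\varepsilon^2}\Big).$$

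**Theorem 2 (Converse).** *There is a universal constant $C$ such that the following holds in model (A) with $Z_t\sim\mathcal N(0,I_s)$, for all $k$ and $s$. Consider any randomized $T$-round protocol that meets the power constraint and the accuracy target on every instance of the stated class.*

*(a) For the class of Theorem 1(ii), if $\varepsilon\le LR^2/C$ and $m\ge\rho LR^2/\varepsilon$, then*
$$T\ge\frac1C\Big(\Lambda\frac{LR^2}\varepsilon+\frac{\sigma^2R^2}{k\varepsilon^2}\Big).$$

*(b) For the class of Theorem 1(iii), put $S=M+\sigma^2/\varepsilon$ and*
$$T_0=\frac{L\Delta}\varepsilon\Big(1+\frac Sk+\Lambda+\sqrt{\Lambda S}\Big).$$
*If $\varepsilon\le L\Delta/C$ and $\rho n\ge C\frac{L\Delta}\varepsilon\log T_0$, then $T\ge T_0/C$.*

**RADAR vs. LASER.** Take $k=1$ and $s=r(m+n)$, so that $b(S)=O(1+\rho/r+\rho n/P+S)$. For $\rho=m$ and $P\ge80mn$ this is $O(1/\delta_r+S)$. Parts (i)–(iii) therefore contain the three round complexities of LASER. Part (iv) replaces $\kappa$ and $LR^2/\varepsilon$ in them by their square roots.

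For $\rho<m$, the terms $mn/P$ and $m/r$ both shrink by the factor $m/\rho$, up to the logarithm in (i). In the non-convex case with $r=\rho$, the noiseless complexity is reached at
$$P\asymp\frac{\rho n}{1+S},$$
compared with $80mn$ before. Under the conditions of Theorem 2(b), this much power is necessary.

**Optimality.** Under the conditions of Theorem 2, part (iii) is optimal up to constants whenever $s\ge\min\{\rho n,k^2P\}$. Part (ii) is optimal for $k=1$ and $P\le\min\{s,\rho n/(1+M)\}$. In that regime no scheme can accelerate its $1/T$ term.

**Multiple clients.** The statistical term improves by a factor $k$ and the influence factor by $k^2$. In the non-convex case the cross term $\sqrt{\Lambda S}$ is unavoidable.

*Proof (sketch).* In convex order, the output of Link is dominated by an accurate gradient plus isotropic Gaussian noise (Lemma 1). Updates (1) and (2) pay for this noise in proportion to $\rho n$ (Lemma 2). For the non-convex converse, we build a chain in which each link requires locating a new hidden vector of dimension about $\rho n$ (Lemma 3). Only the clients who have seen that vector can help, and a change of measure bounds the energy they need (Lemma 4). Full proofs are in the appendix.

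## 4 Complexity and related work

**Computational complexity.** We count rounds, symbols and power. The dense sketches, the singular value decompositions and the Gaussian expectation in $\Psi_R$ make RADAR more expensive to compute than LASER. RADAR also needs the problem constants, including $\rho$. We report no experiments.

**Related work.** **(i) Noisy channels.** Amiri and Gündüz (2020) combine sparsification, random projection and recovery at the server. Wen et al. (2023) analyze compression with clipping. Jha et al. (2021) and Jha (2023) prove limits for convex optimization over Gaussian channels in terms of the ambient dimension. Their encoders act on one stochastic gradient at a time, and their slowdown multiplies the statistical term.

**(ii) Noiseless compression.** He et al. (2023) and Gao et al. (2025) give accelerated methods, and Thomsen et al. (2026) give tight analyses of error feedback. Spending several rounds on one minibatch is used by He et al. Tyurin (2025) obtains a square-root cross term like ours for zero-respecting methods with random sparsification.

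**(iii) Techniques we build on.**

- Back-projection followed by truncation is the estimator of Plan et al. (2017).
- Gaussian smoothing of a potential follows Abernethy et al. (2014). The geometry of the solution has been used to reduce the cost of privacy noise (Talwar et al., 2014) and of communication (Acharya et al., 2019).
- Restarts with rank truncation follow Juditsky et al. (2023).
- The random interpolation in (iv) is a form of continuized acceleration (Even et al., 2021; Wang and Wibisono, 2023).
- Our hard instance uses the chain idea of Carmon et al. (2020) and the Bernoulli oracle of Arjevani et al. (2023). The closest construction is that of Xia and Yuan (2026), who gate a chain by hidden centers in a shared workspace to prove zeroth-order lower bounds.

## 5 Conclusion

The power needed for wireless optimization is governed by $\rho n$, and linear encoders suffice to reach this limit. We have not shown that part (i) is optimal, nor part (ii) with many clients or at high power. These cases remain open, as does adaptation to an unknown $\rho$.

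# Appendix

**Organization.** App. A lists standard facts and App. B states four lemmas. App. C proves both theorems from these lemmas, which are proved in App. D.

## A Toolbox

**(F1)** $\mathbb E\|W\|_{\rm op}\le\sqrt m+\sqrt n\le2\sqrt n$ (Davidson and Szarek, 2001). The Gaussian Poincaré inequality then gives $\mathbb E\|W\|_{\rm op}^2\le4n+1\le5n$.

**(F2)** For $q\ge2$, $\ \frac12(\|U+V\|_q^2+\|U-V\|_q^2)\le\|U\|_q^2+(q-1)\|V\|_q^2$ (Ball et al., 1994).

**(F3)** Assumption 2 gives $\|\nabla f\|^2\le2L(f-f_\star)$ and $f(\theta)-f_\star\le\frac L2\|\theta-\theta_\star\|^2$. Integrating Assumption 1 along the segment from $\theta_\star$ to $\theta$ gives $f(\theta)-f_\star\ge\frac\mu4\|\theta-\theta_\star\|^2$. In particular $\kappa\ge1/2$.

**(F4)** If $u$ is uniform on $\{\pm a\}^D$ and $z$ is fixed, then $\Pr(\|z-u\|<\|u\|/2)\le e^{-3D/8}$. Indeed, the event forces the cosine between $z$ and $u$ to exceed $\sqrt3/2$, and Hoeffding's inequality applies.

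## B Technical lemmas

### B.1 The link and the potentials

**Lemma 1 (Link).** *Let $\rho\ge1$ be real. Condition on the past, and let $h=\nabla f(\theta)$ and $Y=\mathrm{Link}(\theta,\nu)$. Then $\mathbb EY=h$. There is a random pair $(V,c)$, independent of $W$, such that $\mathbb EV=h$,*
$$\mathbb E\phi(Y)\le\mathbb E\phi(V+cW)\quad\text{for every convex }\phi\text{ of at most quadratic growth},$$
$$\mathbb E\|V-h\|^2+\rho n\,\mathbb Ec^2\le(\|h\|^2+\nu^2)/500.\tag3$$
*In model (A), $N$ calls meet the power constraint if $\Gamma:=\sum_{j<N}\mathbb E\|\nabla f(\theta_j)\|^2\le N\nu^2$.*

**Lemma 2 (Potentials).** *Let $(\Psi,\bar\rho)$ be $(\Psi_R,\rho)$ or $(\Psi_q,\rho\log(em/\rho))$. Then $\Psi$ is convex with 1-Lipschitz gradient, and for fixed $U$ and $c$,*
$$\mathbb E\Psi(U+cW)\le\Psi(U)+14\bar\rho nc^2 .$$
*Moreover, $\langle U,D\rangle-\Psi(U)+\Psi(0)$ is at most*

- *$3R^2$, if $\Psi=\Psi_R$, $\|D\|\le R$ and $\|D\|_*\le\sqrt\rho R$;*
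- *$3\|D\|^2$, if $\Psi=\Psi_q$ and $\operatorname{rank}D\le2\rho$.*

### B.2 The hard function and a change of measure

Let $x=(z_1,\dots,z_N,w)\in(\mathbb R^D)^N\times\mathbb R^{D'}$. For each index $j$, fix two *keys* $u_j\in\mathbb R^D$ and $v_j\in\mathbb R^{D'}$ of norm 4. Put $d_j=\|z_j-u_j\|$ and $d_j'=\|w-v_j\|$. We say that $x$ *touches* $u_j$ if $d_j<2$, and touches $v_j$ if $d_j'<2$.

Let $\psi(t)=\sin^2(\pi t/2)$ on $[0,1]$, extended by 0 on the left and by 1 on the right. Define a gate $a(t)=\psi(2-t)$ and a well $\omega(t)=\psi(t/12)$, and set
$$a_j=a(d_j),\qquad q_j=a_1\cdots a_{j-1}(1-a_j),\qquad H_j=\omega(d_j')-a(d_j')\big(1-\omega(d_j)\big),$$
$$F(x)=\tfrac12(\|w\|-4)_+^2+\tfrac12\sum_j(\|z_j\|-4)_+^2+\sum_j(q_jH_j-3a_j).$$
The term $H_j$ pulls $w$ towards $v_j$, and it reveals $u_j$ only once $w$ has arrived.

**Lemma 3 (Hard function).** *The gradient of $F$ is $L_0$-Lipschitz for a universal $L_0\ge1$. Also $F(0)-\min F\le5N$ and $\|\nabla(q_jH_j)\|\le6$. If some $u_j$ is not touched by $x$, then $\|\nabla F(x)\|\ge1/40$.*

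**Lemma 4 (Change of measure).** *Let $\mathbb P$ and $\mathbb Q$ be the laws of $y_t=m_t(y_{<t})+Z_t$ and $y_t=m_t'(y_{<t})+Z_t$, $t\le T$, with standard Gaussian $Z_t$. Let $\tau$ be a random time and $E\subseteq\{\tau\le T+1\}$ an event, with $E\cap\{\tau=t\}$ determined by $y_{<t}$ for every $t$. If $\sum_{t<\tau}\|m_t-m_t'\|^2\le\mathcal E$ on $E$, then $\mathbb P(E)^2\le e^{\mathcal E}\mathbb Q(E)$.*

## C Proofs of the theorems

### C.1 Proof of Theorem 1

Write $h_j=\nabla f(\theta_j)$. By induction, using (3) and (F3), all iterates and gradients are square integrable. A run of $N$ calls takes $2BN$ rounds. In model (N) the power constraint holds by construction.

**(i), (ii): $f$ is quasi-convex.** We first analyze one run of (2), with
$$\gamma=\frac1{4L},\qquad\nu^2=2L\varepsilon,\qquad N=\lceil25LR^2/\varepsilon\rceil .$$
For $\Psi_R$ the center is $\theta_0$. For $\Psi_q$ we allow a random center with $\operatorname{rank}(\theta_\star-\theta^c)\le2\rho$ and $\mathbb E\|\theta_\star-\theta^c\|^2\le R^2$.

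Apply Lemma 1 with $\bar\rho$, and then Lemma 2. Conditionally on the past,
$$\begin{aligned}\mathbb E\Psi(U_{j+1})&\le\mathbb E\Psi(U_j-\gamma V)+14\gamma^2\bar\rho n\,\mathbb Ec^2\\&\le\Psi(U_j)-\gamma\langle h_j,\theta_j-\theta^c\rangle+\tfrac{\gamma^2}2\mathbb E\|V\|^2+14\gamma^2\bar\rho n\,\mathbb Ec^2\\&\le\Psi(U_j)-\gamma\langle h_j,\theta_j-\theta^c\rangle+\gamma^2(\|h_j\|^2+0.03\nu^2).\end{aligned}$$
Unbiasedness and the last part of Lemma 2 give
$$-\gamma\sum_j\mathbb E\langle h_j,\theta_\star-\theta^c\rangle=\mathbb E\langle U_N,\theta_\star-\theta^c\rangle\le\mathbb E\Psi(U_N)-\Psi(0)+3R^2 .$$
Let $\mathcal R=\sum_j\mathbb E\langle h_j,\theta_j-\theta_\star\rangle$. Summing the first display and combining it with the second,
$$\mathcal R\le3R^2/\gamma+\gamma\Gamma+0.03\gamma N\nu^2 .$$
By Assumption 1 and (F3), $\Gamma\le2L\mathcal R$. Hence $\mathcal R\le24LR^2+0.03N\varepsilon\le N\varepsilon$. In particular $\Gamma\le N\nu^2$, so the power constraint holds. By Assumption 1, the output $\hat\theta$ satisfies
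$$\mathbb E\big[f(\hat\theta)-f_\star+\tfrac\mu2\|\hat\theta-\theta_\star\|^2\big]\le\varepsilon.\tag4$$
This proves (ii).

For (i), enlarge $R$ if necessary so that $\varepsilon\le\mu R^2/16$. Stage $\ell=0,1,\dots$ uses $R_\ell^2=2^{-\ell}R^2$ and $\varepsilon_\ell=\mu R_\ell^2/16$, so it makes $O(\kappa)$ calls. Since $\theta_\star-\theta_0$ has rank at most $\rho$, the next center $\theta^c=\theta_0+[\hat\theta-\theta_0]_\rho$ satisfies $\|\theta^c-\hat\theta\|\le\|\theta_\star-\hat\theta\|$. So (4) gives
$$\mathbb E\|\theta^c-\theta_\star\|^2\le8\varepsilon_\ell/\mu=R_{\ell+1}^2 .$$
Also $\theta_\star-\theta^c$ has rank at most $2\rho$, so the analysis applies to the next stage.

Return the output of the first stage with $\varepsilon_\ell\le\varepsilon$. We have $b(M+S')\le b(M)+S'/k+\sqrt{\Lambda S'}$, and $S'=\sigma^2/(2L\varepsilon_\ell)$ doubles at each stage. Summing over the stages gives (i).

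**(iii): $f$ is non-convex.** Take $\nu^2=\varepsilon$ and $N=\lceil64L\Delta/\varepsilon\rceil$. The quantity
$$|U|:=\|[U]_\rho\|=\max\{\langle U,D\rangle:\operatorname{rank}D\le\rho,\ \|D\|\le1\}$$
is a norm, and $|U|\le\min\{\|U\|,\sqrt\rho\|U\|_{\rm op}\}$. Let $e_j=|Y_j-h_j|$. By Lemma 1 and (F1), conditionally on the past,
$$\mathbb Ee_j^2\le2\mathbb E\|V-h_j\|^2+10\rho n\,\mathbb Ec^2\le(\|h_j\|^2+\nu^2)/50 .$$
Next,
$$\langle h_j,[Y_j]_\rho\rangle\ge|Y_j|^2-e_j|Y_j|\ge\tfrac12|Y_j|^2-\tfrac12e_j^2 .$$
Assumption 4(c) gives $|Y_j|^2\ge\frac12|h_j|^2-e_j^2\ge\frac14\|h_j\|^2-e_j^2$. By smoothness,
$$f(\theta_{j+1})\le f(\theta_j)-\frac{|Y_j|^2}{8L}+\frac{e_j^2}{4L}\le f(\theta_j)-\frac{\|h_j\|^2}{32L}+\frac{3e_j^2}{8L}.$$
Summing gives $\Gamma\le32L\Delta+0.24(\Gamma+N\nu^2)$, and so $\Gamma\le N\nu^2$. This yields both the accuracy and the power constraint.

**(iv): acceleration.** With $\rho=m$, Lemma 1 gives $\mathbb E\|Y\|^2\le2\|h\|^2+\nu^2$. Write $G=f-f_\star$, and set
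$$Q_j=\frac{(j+1)^2}{16L},\qquad\eta_j=Q_{j+1}-Q_j,\qquad p_j=Q_j/\eta_j .$$
Start $x_0$ and $z_0$ at the initial point. Draw $w_j\in[0,1]$ with density $p_jw^{p_j-1}$, call Link at $\theta_j=z_j+w_j(x_j-z_j)$, and update
$$x_{j+1}=\theta_j-Y_j/(2L),\qquad z_{j+1}=z_j-\eta_jY_j .$$
Integration by parts in $w_j$ gives $\eta_j\mathbb E\langle h_j,\theta_j-z_j\rangle=Q_j\mathbb E[G(x_j)-G(\theta_j)]$. With Assumption 1, this yields
$$\tfrac12\mathbb E\|z_{j+1}-\theta_\star\|^2\le\tfrac12\mathbb E\|z_j-\theta_\star\|^2+Q_j\mathbb EG(x_j)-Q_{j+1}\mathbb EG(\theta_j)+\tfrac{\eta_j^2}2\mathbb E\|Y_j\|^2 .$$
Smoothness and the second-moment bound give
$$\mathbb EG(x_{j+1})\le\mathbb EG(\theta_j)-\frac{\mathbb E\|Y_j\|^2}{8L}+\frac{\nu^2}{4L}.$$
Since $\eta_j^2\le Q_{j+1}/(4L)$, the quantity $\mathbb E[Q_jG(x_j)+\frac12\|z_j-\theta_\star\|^2]$ grows by at most $Q_{j+1}\nu^2/(4L)$ in step $j$. By (F3) it starts below $R^2$. Therefore
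$$\mathbb EG(x_N)\le\frac{16LR^2}{N^2}+\frac{N\nu^2}{4L}.$$
Choose $N=\lceil\sqrt{32LR^2/\varepsilon}\rceil$ and $\nu^2=2L\varepsilon/N$, and output $x_N$. For $k=1$ we have $b(M+S')=O(b(M)+S')$, which gives the second bound in (iv).

The argument needs only that $R^2$ bound the expected squared initial distance. For $\mu>0$, restart it with $R_\ell^2=2^{-\ell}R^2$ and $\varepsilon_\ell=\mu R_\ell^2/8$, enlarging $R$ as before. By (F3), stage $\ell$ ends at expected squared distance at most $R_{\ell+1}^2$. It costs $O(b(M)\sqrt\kappa+\sigma^2/(\mu\varepsilon_\ell))$ rounds, and summing gives the first bound. ∎

### C.2 Proof of Theorem 2

Translate so that $\theta_0=0$. Lemma 4 is applied conditionally on all randomness other than the channel noise, and its conclusion is then averaged using Jensen's inequality.

**(a): the power term.** Put $\lambda^2=25\varepsilon/L$ and $m'=\lfloor\rho R^2/\lambda^2\rfloor$. For large $C$ we have $\lambda\le R$ and $16\le m'\le m$. Let $\theta_\star$ have independent uniform entries $\pm\lambda/\sqrt{m'n}$ in its first $m'$ rows and zeros elsewhere. Then $\|\theta_\star\|=\lambda$ and $\|\theta_\star\|_*\le\sqrt{m'}\lambda\le\sqrt\rho R$. Take $f=\frac L2\|\theta-\theta_\star\|^2$ with exact gradients.

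By Markov's inequality, $\|\theta_{\rm out}-\theta_\star\|<\lambda/2$ with probability at least $1/2$. Likewise $\sum_t\|\sum_ix_{i,t}\|^2\le8k^2TP$ with probability at least $7/8$. Compare with the law $\mathbb Q$ in which all clients are silent, so that the output is independent of $\theta_\star$. Lemma 4 with $\tau=T+1$ and (F4) give
$$(3/8)^2\le\exp(8k^2TP-3m'n/8).$$
Hence $T\ge m'n/(32k^2P)$, which is of order $\Lambda LR^2/\varepsilon$.

**(a): the statistical term.** This is the classical two-point argument. Take $f_\pm=4\varepsilon(\theta_{11}\mp R)^2/R^2$, with $\mathcal N(0,\sigma^2)$ gradient noise in the entry $(1,1)$. The two gradients differ by $16\varepsilon/R$ everywhere. If $kT\le\sigma^2R^2/(1024\varepsilon^2)$, the two transcripts have KL divergence at most $1/8$, and so total variation at most $1/4$. For one of the two signs, the output then fails to have that sign in entry $(1,1)$ with probability at least $3/8$. Its expected error is at least $3\varepsilon/2$, a contradiction.

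**(b): the instance.** Set
$$N=\Big\lfloor\frac{L\Delta}{32000L_0\varepsilon}\Big\rfloor,\qquad D=\Big\lfloor\frac{\rho n}{2N}\Big\rfloor,\qquad D'=\rho n-ND\ge\frac{\rho n}2 .$$
Draw all keys independently and uniformly from $\{\pm4/\sqrt D\}^D$ and $\{\pm4/\sqrt{D'}\}^{D'}$. Let $\lambda=80L_0\sqrt\varepsilon/L$, identify the first $\rho$ rows of $\theta$ with $\lambda x$, and put $f(\theta)=L\lambda^2F(x)/L_0$.

By Lemma 3, $f$ is $L$-smooth with initial gap at most $\Delta$. Its gradients have rank at most $\rho$, and $\|\nabla f\|^2\ge4\varepsilon$ unless every $u_j$ is touched. So a successful protocol touches $u_N$ with probability at least $3/4$.

Let $\ell(x)$ be the first index with $u_\ell$ untouched, and let $J(x)=\nabla(q_\ell H_\ell)(x)$ with this index held fixed. If there is no such index, set $\ell=\infty$ and $J=0$. Each client in each round receives $80\sqrt\varepsilon\,g$, where
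$$g=\nabla F(x)+(\beta/p-1)J(x),\qquad1/p=1+S/480^2,$$
and $\beta$ is a fresh Bernoulli($p$) coin. This oracle is unbiased. Its variance vanishes if every $u_j$ is touched. Otherwise the variance is at most $480^2\varepsilon(1/p-1)=M\varepsilon+\sigma^2\le M\|\nabla f\|^2+\sigma^2$.

Let
$$B=\tfrac1{32}\max\{1,\ 1/(kp),\ \Lambda,\ \sqrt{\Lambda/p}\}.$$
Then $NB$ is of order $T_0$. Suppose, for a contradiction, that $T\le NB/64$. For large $C$, the dimension condition gives
$$N(T+1)e^{-D/4}\le1/256.\tag5$$

**Stages.** Count the output as query $T+1$. Let $\tau_0=1$, and let $\tau_j$ be the first time at which the query touches a key of index at least $j$. Stage $j$ consists of the rounds $\tau_{j-1}\le t<\tau_j$. Give round $t$ the cost $1+\sum_i\|x_{i,t}\|^2/(kP)$. The expected total cost is at most $2T$.

**Step 1: $u_l$ is not found before $v_l$.** At a point touching neither $u_l$ nor $v_l$, the oracle is unchanged if we replace $a_l$ by 0 and $H_l$ by $\omega(d_l')$, and treat $u_l$ as untouched. With this modified oracle, the queries are independent of $u_l$. They agree with the true queries up to and including the first touch of either key.

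By (F4) and (5), outside an event of probability at most $1/16$, no $u_l$ is touched strictly before $v_l$. In that case, whenever $\tau_j\le T+1$, the query at time $\tau_j$ touches some $v_l$ with $l\ge j$.

**Step 2: a stage is rarely cheap.** Call stage $j$ *cheap* if all of the following hold:

- $\tau_j\le T+1$;
- the query at time $\tau_j$ touches some $v_l$ with $l\ge j$;
- the stage costs at most $B$.

We show that this has probability at most $1/8$.

A cheap stage has at most $B$ rounds. The event $\{\tau_{j-1}=t\}$ is independent of the coins from round $t$ on. By Markov's inequality, the probability that the stage is cheap and contains more than $16kBp$ coins equal to 1 is at most $1/16$. Let $E_j$ be the event that it is cheap and contains at most $16kBp$ such coins.

Let $F_{<j}$ be $F$ with its last sum restricted to indices below $j$. Define the masked oracle
$$g^{<j}=\nabla F_{<j}+(\beta/p-1)J\,\mathbf 1\{\ell<j\},$$
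which involves only keys of index below $j$. Suppose $x$ touches no key of index at least $j$. Then $\ell\le j$, and $\nabla a_l=0$ for $l\ge j$. Since $a_\ell$ and $\nabla a_\ell$ vanish, so does $\nabla(q_lH_l)$ for $l>\ell$. Therefore
$$g=g^{<j}+(\beta/p)J\,\mathbf 1\{\ell=j\}.\tag6$$

Let $\tau'$ be the first time at which a key of index exactly $j-1$ is touched, with $\tau'=1$ if $j=1$. Then $\tau_{j-1}=\min\{\tau',\tau_j\}$, and $\ell<j$ before time $\tau'$. Call a client *informed* at time $t$ if one of its coins in rounds $\tau',\dots,t$ equals 1.

Define $\mathbb Q$ by letting informed clients stay silent while the others follow the protocol with the masked oracle. Under $\mathbb Q$ the queries are independent of the keys of index at least $j$. So by (F4), the average of $\mathbb Q(E_j)$ is at most $N(T+1)e^{-3D'/8}$.

Fix the keys, the coins, the protocol's randomness and a sequence of channel outputs. By (6), before time $\tau_j$ every uninformed client has seen the same gradients in both runs. Thus $m_t-m_t'$ is the sum of the true messages of the informed clients. There are no informed clients before the stage begins. On $E_j$ there are at most $k_0=\min\{k,\lfloor16kBp\rfloor\}$ during it. By Cauchy–Schwarz, on $E_j$,
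$$\sum_{t<\tau_j}\|m_t-m_t'\|^2\le k_0\,kPB .$$
The left side is at most $\rho n/16\le D'/8$ for each possible value of $B$:

- If $B=1/32$, a cheap stage is empty and the sum is zero.
- If $B=1/(32kp)$, then $k_0=0$.
- If $B=\Lambda/32$, the sum is at most $k^2PB=\rho n/32$.
- If $B=\sqrt{\Lambda/p}/32$, it is at most $16k^2B^2pP=\rho n/64$.

Lemma 4 and (5) now give $\Pr(E_j)^2\le N(T+1)e^{-D'/4}\le1/256$. So stage $j$ is cheap with probability at most $1/16+1/16=1/8$.

**Step 3: counting.** By Markov's inequality, at least $N/2$ stages are cheap with probability at most $1/4$. The total cost exceeds $32T$ with probability at most $1/16$. Outside these two events and the exceptional event of Step 1, touching $u_N$ requires more than $N/2$ stages of cost above $B$. This forces $NB/2<32T$, contrary to our supposition. So $u_N$ is touched with probability at most $3/8<3/4$, a contradiction. ∎

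## D Proofs of the technical lemmas

### D.1 Proof of Lemma 1

Condition on the $X_i$, and write their mean as $\bar X=\|\bar X\|e$ with $\|e\|=1$. Let $a_t=A_te$ and
$$\tilde y_t=\frac{y_t}{k\alpha_t}=\|\bar X\|a_t+\frac{Z_t}{k\alpha_t}.$$
In both models, $\alpha_t$ depends on $A_t$ at most through $\|a_t\|$. The matrices $A_t(I-ee^\top)$ are therefore independent of all the $a_t$ and $\tilde y_t$. So $Y$ has the law of $V+c(W-\langle W,e\rangle e)$, where
$$V=\bar X+\zeta e,\qquad\zeta=\frac1B\sum_t\big(\langle a_t,\tilde y_t\rangle-\|\bar X\|\big),\qquad c^2=\frac1{sB^2}\sum_t\|\tilde y_t\|^2 .$$
Adding back the conditionally centered component $c\langle W,e\rangle e$ and applying Jensen's inequality gives the convex comparison. Since $\mathbb E\zeta=0$, both $V$ and $Y$ have conditional mean $\bar X$.

Let $\eta^2=\mathbb E(k\alpha_t)^{-2}$. It equals $\nu^2(1+S/B)/(k^2P)$ in (A) and $\|X_1\|^2/P$ in (N). Using rotation invariance of $a_t$ and $\mathbb E\|a_t\|^4=1+2/s$, we get
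$$\mathbb Ec^2=\frac{\|\bar X\|^2/s+\eta^2}B,\qquad\mathbb E\zeta^2\le\frac{2\|\bar X\|^2/s+3\eta^2}B\le3\mathbb Ec^2 .$$

Now average over the $X_i$, and put $H^2=\|h\|^2+\nu^2$. Each $X_i$ has variance at most $SH^2/B$. By the choice of $B$,
$$\mathbb E\|\bar X-h\|^2\le10^{-4}H^2,\qquad\mathbb E\|\bar X\|^2\le2H^2,\qquad\mathbb E\eta^2\le\frac{(1+S/B)H^2}{k^2P}.$$
Consequently,
$$\rho n\,\mathbb Ec^2\le\Big(\frac{2\rho n}{sB}+\frac\Lambda B+\frac{\Lambda S}{B^2}\Big)H^2\le4\cdot10^{-4}H^2,\qquad\mathbb E\|V-h\|^2\le13\cdot10^{-4}H^2 .$$
This proves (3).

In (A), a client's expected energy over $N$ calls is at most
$$B\alpha_t^2\big[(1+M/B)\Gamma+N\sigma^2/B\big].$$
When $\Gamma\le N\nu^2$, this is at most $BNP\le TP$. ∎

### D.2 Proof of Lemma 2

**The potential $\Psi_R$.** The function $\varphi$ is the conjugate of a 1-strongly convex function. So it is convex with 1-Lipschitz gradient, and $\Psi_R$ inherits both properties. Also $\varphi(0)=0$ and
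$$\varphi(U+U')\le\varphi(U)+\sqrt\rho R\|U'\|_{\rm op}.$$
Let $c_0=R/\sqrt{\rho n}$. Merging the two independent Gaussians and using (F1),
$$\mathbb E\Psi_R(U+cW)=\mathbb E\varphi\Big(U+\sqrt{c_0^2+c^2}\,W\Big)\le\Psi_R(U)+\frac{c^2}{2c_0}\cdot2R\sqrt{\rho n}=\Psi_R(U)+\rho nc^2 .$$
Similarly $\Psi_R(0)\le2R^2$. By Jensen's inequality, $\Psi_R(U)\ge\varphi(U)\ge\langle U,D\rangle-R^2/2$, and the last claim follows.

**The potential $\Psi_q$.** This is the Moreau envelope of a convex function, so it is convex with 1-Lipschitz gradient. Also $\Psi_q(0)=0$. Let $U'$ be the minimizer at $U$, and use $U'+cW$ as a candidate at $U+cW$. By (F2), the symmetry of $W$ and (F1), the expected increase is at most
$$\tfrac12(q-1)\,\rho\,(m/\rho)^{2/q}\cdot5nc^2\le5e\,\bar\rho nc^2\le14\bar\rho nc^2 .$$
If $\operatorname{rank}D\le2\rho$, Hölder's and Young's inequalities give
$$\langle U,D\rangle\le\|U-U'\|\|D\|+(2\rho)^{1/2-1/q}\|U'\|_q\|D\|\le\Psi_q(U)+\tfrac32\|D\|^2.\qquad∎$$

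### D.3 Proof of Lemma 3

**Gap.** We have $|H_j|\le1$, $q_j\ge0$ and $\sum_jq_j\le1$. So $F(0)\le1$ and $F\ge-3N-1$. The minimum exists because $F$ is coercive.

**Smoothness.** The functions $a$ and $\omega$ have Lipschitz derivatives vanishing at 0. Their radial extensions therefore have bounded Lipschitz gradients with dimension-free constants, and the same is true of each $H_j$. Explicitly,
$$a'(t)^2=\pi^2a(t)(1-a(t)),\qquad|\omega'|\le\pi/24,\qquad\|\nabla H_j\|\le2 .$$
The confining terms and $\sum_ja_j$ act on separate blocks, so they are uniformly smooth. The remaining term $\sum_jq_jH_j$ has a locally Lipschitz gradient, so it suffices to bound its Hessian almost everywhere.

Let dots denote derivatives along a unit direction whose component in block $z_l$ is $e_l$. By the product rule, it is enough to bound $\sum_j|\dot q_j|$ and $\sum_j|\ddot q_j|$. Let $Q$ be the law of independent bits $b_l\sim\mathrm{Bernoulli}(a_l)$. The $q_j$ are probabilities of disjoint events under $Q$, so these sums are at most $\sum_b|\dot Q(b)|$ and $\sum_b|\ddot Q(b)|$.

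At almost every point, each $a_l$ is either locally constant or lies in $(0,1)$. For indices of the second kind, put $\xi_l=(b_l-a_l)/(a_l(1-a_l))$. Then
$$\dot Q=Q\sum_l\dot a_l\xi_l,\qquad\ddot Q=Q\Big[\sum_l\ddot a_l\xi_l+\Big(\sum_l\dot a_l\xi_l\Big)^2-\sum_l(\dot a_l\xi_l)^2\Big].$$
The $\xi_l$ are independent and centered. They satisfy $\mathbb E|\xi_l|=2$ and $\mathbb E(\dot a_l\xi_l)^2\le\pi^2\|e_l\|^2$, and $|\ddot a_l|=O(\|e_l\|^2)$. Hence $\sum_j|\dot q_j|\le\pi$ and $\sum_j|\ddot q_j|=O(1)$. This proves smoothness. By continuity it also gives $\|\nabla(q_jH_j)\|\le\pi+2\le6$ everywhere.

**Large gradient.** For $d_j>0$, let $\partial_j$ be the derivative in $z_j$ along $(z_j-u_j)/d_j$. The confining term contributes at least
$$(\|z_j\|-4)_+^2/d_j\ge(d_j-8)_+^2/d_j .$$
The partial derivative of $\sum_lq_lH_l$ with respect to $a_j$ is a difference of two expectations of a variable in $[-1,1]$. So it has absolute value at most 2. Since $a'\le0$,
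$$\partial_jF\ge\frac{(d_j-8)_+^2}{d_j}+|a'(d_j)|+q_j\,a(d_j')\,\omega'(d_j),\tag7$$
and all three terms are nonnegative.

Suppose that some $a_l=0$ and $\|\nabla F\|<1/40$. Then (7) gives $\pi^2\sum_la_l(1-a_l)\le1/1600$. Let $j$ be the first index with $a_j\le1/2$. Then $d_j>1$, and
$$q_j\ge1-2\sum_la_l(1-a_l)\ge0.999 .$$
On $[1,9]$ we have $\omega'(t)=\frac\pi{24}\sin\frac{\pi t}{12}\ge0.0338$. For $t\ge9$ we have $(t-8)^2/t\ge1/9$. Therefore
$$(t-8)_+^2/t+0.999\,\omega'(t)\ge1/30\qquad\text{for all }t\ge1 .$$

If $d_j'\le1$, then $a(d_j')=1$, and (7) gives $\partial_jF\ge1/30$.

If $d_j'>1$, differentiate in $w$ along $(w-v_j)/d_j'$. The confining term contributes at least $(d_j'-8)_+^2/d_j'$. The term $q_jH_j$ contributes at least $0.999\,\omega'(d_j')$. The other $H_l$ have total weight at most $0.001$, so they contribute at least $-0.002$. The derivative is therefore at least $1/30-0.002$.

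Both cases contradict $\|\nabla F\|<1/40$. ∎

### D.4 Proof of Lemma 4

Define
$$\delta_t=(m_t-m_t')\,\mathbf 1\Big\{\sum_{t'\le t}\|m_{t'}-m_{t'}'\|^2\le\mathcal E\Big\}.$$
This is a function of $y_{<t}$, and $\sum_t\|\delta_t\|^2\le\mathcal E$ always. Let $\tilde{\mathbb P}$ be the law with drifts $m_t'+\delta_t$. On $E\cap\{\tau=t\}$, the densities of $y_{<t}$ under $\mathbb P$ and $\tilde{\mathbb P}$ coincide. Hence $\mathbb P(E)=\tilde{\mathbb P}(E)$.

Under $\mathbb Q$, with $Z_t=y_t-m_t'$,
$$\Big(\frac{d\tilde{\mathbb P}}{d\mathbb Q}\Big)^2=\exp\Big(\sum_t\big(2\langle\delta_t,Z_t\rangle-\|\delta_t\|^2\big)\Big)\le e^{\mathcal E}\exp\Big(\sum_t\big(2\langle\delta_t,Z_t\rangle-2\|\delta_t\|^2\big)\Big).$$
The last exponential is the terminal value of a martingale with mean one. The Cauchy–Schwarz inequality gives $\tilde{\mathbb P}(E)^2\le e^{\mathcal E}\mathbb Q(E)$. ∎
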